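# Submodular Maximization Through Barriers and Clusters: The Optimal Ratio k/4 for k Matroids and k Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function subject to a $k$-matchoid and $\ell$ knapsack constraints. For $\ell\le k$, Badanidiyuru, Karbasi, Kazemi and Vondrák obtained the approximation ratio $k+1+\epsilon$. We give a deterministic algorithm with ratio $(1/4+\epsilon)k+\epsilon\ell+O_\epsilon(1)$. Its running time is a polynomial whose degree depends only on $\epsilon$, so $k$ and $\ell$ may be part of the input. For $\ell=O(k)$ the leading constant is therefore $1/4$, which is optimal. When individual costs are small, the same constant is attained with exponentially many knapsacks.

## 1 Introduction

A barrier function turns a budget into a price that rises as the budget is spent. Badanidiyuru, Karbasi, Kazemi and Vondrák [2] used such a function for the problem

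$$S^*\in\arg\max\{f(S): S\in\mathcal I,\ c_j(S)\le 1\ \ \forall j\in[\ell]\}.\tag{1}$$

Here $f$ is non-negative, monotone and submodular, $(\mathcal N,\mathcal I)$ is a $k$-matchoid, and the $c_j$ are non-negative additive costs. For $\ell\le k$ they proved the ratio $k+1+\epsilon$, which is essentially what the greedy algorithm achieves without knapsacks.

The greedy ratio is no longer the right benchmark. For linear objectives without knapsacks, the threshold is now known to be $(1/4+o(1))k$ [9]. We show that Problem (1) has the same threshold.

**Contributions.** We give two deterministic polynomial-time algorithms.

- **Barrier-Cluster** handles small costs. For a constant $\kappa=\kappa(\epsilon)$ and any integer $s\ge1$, it has ratio $(1/4+\epsilon)\max\{k,\kappa s\ell^{1/s}\}$ when all costs are at most $1/(\kappa s)$ (Theorem 4). Thus the leading constant remains $1/4$ with $k^{O(1)}$ knapsacks whose costs are below a small constant. It also remains $1/4$ with up to $2^{\Theta_\epsilon(k)}$ knapsacks whose costs are below a small multiple of $1/\log \ell$.
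- **Barrier-Cluster++** handles arbitrary costs and has ratio $(1/4+\epsilon)k+\epsilon\ell+O_\epsilon(1)$ (Theorem 5). For $\ell\le k$ this improves the ratio of [2] by a factor approaching four, which is best possible (Corollary 6).

The improvement is asymptotic in $k$. The constants depending on $\epsilon$, including the degree of the running time, are large, and we claim no improvement for small $k$.

The guarantee of [9] gives no control over knapsack loads, so we do not use it as a black box. We build the solution from groups of constant size, and the barrier may reject any group. A linear program over distributions of groups ensures that rejections are rare.

**Paper Structure.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 presents the barrier and the two algorithms, and analyzes them using one subroutine. Section 5 constructs that subroutine.

## 2 Related Work

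Without knapsacks, the greedy algorithm has ratio $k+1$ [7], and local search gives $k+\epsilon$ for $k\ge2$ matroids [11]. Feldman and Ward [6] reduced the leading constant to about $0.819$, and Singer and Thiery [14] reduced it to $1/2$. For linear objectives, Hajiaghayi and Mittal [9] gave a randomized $(1/4+o(1))k$-approximation for $k$-matchoids and proved matching lower bounds. Hu, Ma, Wu, Zhang and Chen [10] also obtained the constant $1/4$ for weighted set packing.

With $\ell$ knapsacks and a $k$-system, Badanidiyuru and Vondrák [3] obtained $(1+\epsilon)(k+2\ell+1)$. Li, Feldman, Kazemi and Karbasi [12] lowered this to $k+1.5556+13\ell/9+\epsilon$. Sarpatwar, Schieber and Shachnai [13] obtained $(k+1)/(1-e^{-(k+1)})$ for $k$ matroids and one knapsack. For large $k$ and $1\le\ell\le k$, the ratio of [2] is the best published one that we know. For knapsacks alone with costs at most $1/W$, Azar and Gamzu [1] obtained $O(\ell^{1/W})$.

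Several of our ingredients come from these works. The barrier grows exponentially, as do the weights in [1]. The quadratic potential and the descent of Section 5.2, which produce the constant $1/4$, are due to [9], and we prove the variant we need. Round-or-cut, the graph of parallel items, and contraction as a way to expose hidden dependencies are also used in [9]. Separated weight blocks appear in [9, 10], and local configurations of size independent of $k$ appear in [10]. What we add is a system of tests that couples the rounding to the barrier, together with a deterministic control of matroid dependencies that allows groups to be chosen adaptively (Lemmas 10–14).

## 3 Preliminaries and Notation

Let $n=|\mathcal N|$ and $\mathrm{OPT}=f(S^*)$. For a set function $f$, write $f(P\mid S)=f(S\cup P)-f(S)$. For a vector $x$, write $x(T)=\sum_{e\in T}x_e$.

**Definition 1.** A *$k$-matchoid* consists of matroids $\mathcal M_i$ on sets $\mathcal N_i\subseteq\mathcal N$, with each element in at most $k$ of the $\mathcal N_i$. A set is independent if its intersection with each $\mathcal N_i$ is independent in $\mathcal M_i$.

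The function and the matroids are given by oracles, and all numbers are rational. We may assume that $\ell\ge1$, $f(\varnothing)=0$ and $\mathrm{OPT}>0$. We may also assume that all singletons are feasible and that each element lies in some $\mathcal N_i$. Throughout, *polynomial* means of degree depending only on $\epsilon$.

For a matroid with rank function $r$, let $\operatorname{nul}(T\mid F)=|T|-r(T\mid F)$. We call $T$ *dependent over $F$* if this number is positive. Thus we regard the elements of $F$ as loops after contracting $F$. When working in $\mathcal M_i$, whose rank function is $r_i$, we intersect all sets with its ground set.

Order $S^*$ arbitrarily. For $o\in S^*$, put $v_S(o)=f(o\mid S\cup\{o'\in S^*:o'<o\})$. These values are non-negative and non-increasing in $S$, and $v_S(S^*)=f(S^*\mid S)$. For $P\subseteq S^*$ and $S\subseteq S'$, submodularity and monotonicity give

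$$f(P\mid S)\ge v_S(P),\qquad v_S(S^*)-v_{S'}(S^*)\le f(S')-f(S).\tag{2}$$

We use polynomial-time linear programming, submodular minimization, and two standard forms of the ellipsoid method [8]. In both forms, an oracle receives points of $\mathbb R^d$ of encoding length $\mathrm{poly}(d,t)$. It either halts the search or returns a linear inequality violated by the point.

- **(E1)** If all returned inequalities hold on a convex subset of $[0,1]^d$ of volume at least $2^{-t}$, the search halts within $\mathrm{poly}(d,t)$ calls.
- **(E2)** If all returned inequalities have encoding length at most $t$, then within $\mathrm{poly}(d,t)$ calls either the search halts or these inequalities have no common solution.

## 4 The Barrier Function and Our Algorithms

Fix $\epsilon\in(0,1/2]$ and a rational $0<\delta\le\epsilon/31$. Let $g$ be the least integer with $(1+\delta)^g\ge1/\delta$, and set

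$$q=\lceil g/\delta\rceil,\quad \rho=(1+\delta)^q,\quad L=\Big\lceil \frac{4q\rho}{\delta^2}\Big\rceil,\quad J=\Big\lceil\frac1\delta\ln\frac{16\rho^2}{\delta^2}\Big\rceil,\quad b=(2L)^J.$$

Let $B\ge b$ be a sufficiently large integer depending only on $\delta$, and let $\kappa=32B^{10}$.

### 4.1 The Barrier-Cluster Algorithm

Suppose that all costs are at most $1/(\kappa s)$, where $s\ge1$ is an integer. Put $a=\lceil(2\ell)^{1/(2s)}\rceil$ and $\Gamma=4sa^2\le32s\ell^{1/s}$. A $k$-matchoid is also a $k'$-matchoid for every $k'\ge k$. We therefore replace $k$ by $\max\{k,B^{10}\Gamma\}$ and assume

$$k\ge B^{10}\Gamma.\tag{3}$$

Let $\psi$ be the piecewise linear function with breakpoints $\psi(t/(4s))=a^t$ for $t=0,1,2,\dots$. Given a target value $V>0$, define the **barrier** and the **price** of an element by

$$\Psi(S)=\frac V\ell\sum_{j=1}^{\ell}\psi(c_j(S)),\qquad p_S(e)=\frac{\Gamma V}{\ell}\sum_{j=1}^{\ell}\psi(c_j(S))\,c_j(e).$$

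Prices are non-decreasing in $S$. A **step** at $S$ is a set $P$ of at most $b$ elements such that $S\cup P\in\mathcal I$ and $\Psi(P\mid S)\le f(P\mid S)$.

**Lemma 2.**

(a) If $|P|\le b$, then $\Psi(P\mid S)\le p_S(P)$.

(b) We have $p_S(S^*)\le\Gamma\Psi(S)$. For $S\subseteq S'$, we have $p_{S'}(S^*)-p_S(S^*)\le\Gamma(\Psi(S')-\Psi(S))$.

(c) If $S$ is built from $\varnothing$ by steps and $f(S)\le V$, then $\Psi(S)\le2V$. Moreover, $S$ is feasible and remains feasible after one more step.

*Proof.* On $[y,y+1/(4s)]$ the slope of $\psi$ is at most $\Gamma\psi(y)$. Since $c_j(P)\le 1/(4s)$, this gives (a). Part (b) follows from $c_j(S^*)\le1$.

For (c), summing over the steps gives $\Psi(S)\le V+f(S)\le2V$. Hence $\psi(c_j(S))\le2\ell\le\psi(1/2)$, so $c_j(S)\le1/2$. One more step costs at most $1/4$ in each knapsack. ∎

The algorithm handles marginal values of comparable size with the following subroutine, constructed in Section 5.

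**Proposition 3.** There is a deterministic polynomial-time procedure Extend that takes $S\in\mathcal I$, a set $\mathcal W\subseteq[1,\rho]$ of at most $q$ weights, and $\Omega\ge1$. It either fails or returns a sequence of steps starting at $S$ whose union $A$ satisfies

$$f(A\mid S)\ge\max\{4(1-10\delta)\Omega/k,\ |A|/2\}.$$

It does not fail if a *witness* exists. A witness is a set $O\subseteq S^*\setminus S$ with weights $w_o\in\mathcal W$ such that $S\cup O\in\mathcal I$, $w(O)\ge\Omega$, and

$$v_S(o)\ge(1-\delta)w_o,\qquad p_S(o)\le w_o/4\qquad\text{for all }o\in O.$$

Let $M=\max_ef(\{e\})$, so that $M\le\mathrm{OPT}\le nM$. The *grid* consists of the numbers $M(1+\delta)^{-t}$, for integers $t$, that lie in $[\delta M/(2n),M]$. We alternately keep $q$ consecutive grid values and skip $g$ of them. This pattern has $q+g$ shifts. A run of kept values is called a *block*.

> **Algorithm 1: Barrier-Cluster**
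>
> For each $V\in\{2^t\cdot4M/k:0\le t\le\lceil\log_2n\rceil\}$ and each shift, start with $S=\varnothing$ and process the blocks from heaviest to lightest:
>
> 1. Measure $f$, $V$ and the weights in units of the smallest weight of the block.
> 2. Run Extend on $S$ and the block for every power $\Omega$ of $1+\delta$ in $[1,\rho n]$. Take the result $A$ with the largest gain, or $A=\varnothing$ if all calls fail.
> 3. Add the steps of $A$ to $S$ one at a time. End this run as soon as $f(S)>V$.
>
> Return the best set $S$ over all runs.

**Theorem 4.** If all costs are at most $1/(\kappa s)$, then Barrier-Cluster is a deterministic $(1/4+\epsilon)\max\{k,\kappa s\ell^{1/s}\}$-approximation for Problem (1). Its running time is polynomial in $s$ and the input size.

*Proof.* Feasibility follows from Lemma 2(c), and the running time from Proposition 3. It suffices to prove the ratio $(1/4+\epsilon)k$ under (3).

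Round each $v_\varnothing(o)$ down to a grid value $w_o$, discarding $o$ if there is none. This loses at most $2\delta\,\mathrm{OPT}$. For some shift, the skipped values lose at most another $\delta\,\mathrm{OPT}$. Consider the run with this shift and with $4\,\mathrm{OPT}/k\le V\le8\,\mathrm{OPT}/k$. Let $S$ be its final set. If $f(S)>V$ we are done, so assume $f(S)\le V$. We discard three more kinds of elements of $S^*$.

*Blocked elements.* During the run, maintain a subset of $S^*$ that is disjoint from the current solution and whose union with it is independent. Start with all of $S^*$. Each element added to the solution forces at most $k$ removals, at most one for each of its matroids. Discard $o$ if it is removed before its own block is processed.

In that case $w_o$ is at most $\delta$ times the smallest weight of the block during which it was removed. Assign to each element of $S$ the smallest weight of the block in which it was added. By the bound $f(A\mid S)\ge|A|/2$ of Proposition 3, these assigned weights sum to at most $2f(S)$. The discarded weight is thus at most $2\delta kV\le16\delta\,\mathrm{OPT}$.

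*Elements that lose value.* By (2), the elements with $v_S(o)<(1-\delta)w_o$ have total weight at most $V/\delta$.

*Expensive elements.* By Lemma 2, the elements with $p_S(o)>w_o/4$ have total weight at most $8\Gamma V$.

By (3), the last two losses total at most $\delta\,\mathrm{OPT}$. The surviving elements therefore have weight at least $(1-20\delta)\mathrm{OPT}$.

Suppose the survivors of a block have weight $y>0$. By the monotonicity of $v_S$ and $p_S$, they form a witness when that block is processed, for a tried value $\Omega\ge(1-\delta)y$. Summing the gains over the blocks gives

$$f(S)\ge\frac{4(1-10\delta)(1-\delta)(1-20\delta)}{k}\mathrm{OPT}\ge\frac{4(1-\epsilon)}{k}\mathrm{OPT}\ge\frac{\mathrm{OPT}}{(1/4+\epsilon)k}.\qquad∎$$

### 4.2 The Barrier-Cluster++ Algorithm

Now let the costs be arbitrary, and let $k$ have its original value. Call an element *small* if all its costs are at most $1/(2\kappa)$, and *large* otherwise.

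> **Algorithm 2: Barrier-Cluster++**
>
> 1. Run Algorithm 1 on the small elements with $s=2$.
> 2. Find the best feasible set of size at most $\lceil4\kappa/\epsilon\rceil$ by enumeration.
> 3. Return the better of the two sets.

**Theorem 5.** For all $k$ and $\ell$, Barrier-Cluster++ is a deterministic polynomial-time algorithm for Problem (1) with approximation ratio

$$(1/4+\epsilon)k+\epsilon\ell+2\kappa^2/\epsilon+1 .$$

*Proof.* Let $S$ be the output. The set $S^*$ has at most $2\kappa\ell$ large elements. They split into at most $\epsilon\ell/2+1$ of the enumerated sets. Subadditivity and Theorem 4 give

$$\mathrm{OPT}\le\big((1/4+\epsilon)k+2\kappa\sqrt\ell+\epsilon\ell/2+1\big)f(S).$$

Finally, $2\kappa\sqrt\ell\le\epsilon\ell/2+2\kappa^2/\epsilon$. ∎

### 4.3 Optimality

Hajiaghayi and Mittal [9, Theorems 1.5 and 1.7] prove two lower bounds, for every $\epsilon>0$ and all sufficiently large $k$. Approximating unweighted $k$-dimensional matching within $k/(4+\epsilon)$ is NP-hard under randomized reductions. For unweighted $k$-matroid intersection, no randomized algorithm achieves that ratio with polynomially many independence queries. Both problems are cases of (1) with zero costs. Together with Theorem 5, this gives the following.

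**Corollary 6.** Fix $d\ge1$ and $\epsilon>0$. For all sufficiently large $k$ and all $\ell\le dk$, Problem (1) has a deterministic $(1/4+\epsilon)k$-approximation whose running time has degree independent of $k$ and $\ell$. The constant $1/4$ cannot be lowered in the oracle model, nor for explicit instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The term $\epsilon\ell$ in Theorem 5 cannot be replaced by $O(\ell^{1-\eta})$, for any fixed $\eta>0$, unless $\mathrm P=\mathrm{NP}$. This is the standard hardness of packing programs (compare [5]). Given a graph on $\ell$ vertices, let knapsack $j$ charge $1$ for vertex $j$ and $1/\ell$ for each of its neighbors. The feasible sets are exactly the stable sets, whose maximum size is NP-hard to approximate within $\ell^{1-\eta}$ for every $\eta>0$ [15].

## 5 The Extend Procedure

This section proves Proposition 3 under assumption (3). Here $O(\cdot)$ hides factors that depend on $\delta$, such as $b$, but **not** on $B$. Put $\omega=\Omega/k$.

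### 5.1 Backgrounds, Offers and Tests

An *item* is an element $e\notin S$ with $S\cup\{e\}\in\mathcal I$, labeled by a weight from $\mathcal W$. Let $E$ be the set of items, and let $w_e$ denote the weight of item $e$. Let $E_i$ be the set of items whose elements lie in $\mathcal N_i$.

From now on, $\mathcal M_i$ denotes the matroid on $E_i$ obtained by contracting $S$ and making the items of each element parallel. It has no loops. An independent set of items has distinct elements, and these extend $S$ to an independent set. We evaluate $f$ and $\Psi$ on the underlying elements, and we regard a witness as a set of items. A **cluster** is an independent set of at most $B$ items.

Until the proof of Proposition 3, fix $x\in\mathbb R_{\ge0}^E$ with

$$x(T)\le r_i(T)\ \ \text{for all }i\text{ and }T\subseteq E_i,\qquad x(E)\le\Omega,\qquad \sum_ew_ex_e\ge(1-\delta)\Omega.\tag{4}$$

A **background** $F$ consists of a flat $F_i$ of each $\mathcal M_i$ such that

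$$x(T\setminus F_i)\le(1+\delta)\,r_i(T\mid F_i)\qquad\text{for all }T\subseteq E_i.\tag{5}$$

The empty flats form a background. Let $Y_i(P)=\operatorname{span}_i(F_i\cup P)\setminus F_i$. By (5), $x(Y_i(P))\le(1+\delta)|P\cap E_i|$. For $e\in E_i\setminus F_i$, the set $Y_i(e)$ is the parallel class of $e$ after contracting $F_i$. For other items it is empty. Define

$$\Pi(F)=\sum_i\sum_ex_e\,x(Y_i(e)),\qquad \Delta(F)=\sum_i\big((1+\delta)r_i(F_i)-x(F_i)\big).$$

Then $0\le\Pi(F)\le2k\Omega$ and $\Delta(F)\ge\delta\sum_ir_i(F_i)$.

Fix a background $F^0$, with classes $Y_i^0$. Put $N[e]=\{e\}\cup\bigcup_iY_i^0(e)$ and $N[P]=\bigcup_{e\in P}N[e]$. This neighbor relation is symmetric, and every item satisfies $x(N[e])\le K:=(1+2\delta)k$.

**Definition 7.** Let $b_j=(2L)^j$ and $\eta_j=B/(2Kb_{j-1})$. An *offer law* is a distribution of sequences $(C_0,Q_0,\dots,C_J,Q_J)$ with these properties.

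1. For each item $e$, $C_0=Q_0=\{e\}$ with probability $x_e/\Omega$. With the remaining probability both sets are empty.
2. For $j\ge1$, given the preceding sets, $C_j$ is a cluster inside $N[Q_{j-1}]$. It contains each $e\in N[Q_{j-1}]$ with probability $\eta_jx_e$.
3. For $j\ge1$, given the preceding sets, $Q_j$ is obtained by placing the items of $C_j$ in distinct positions among $B$ and selecting $b_j$ positions uniformly at random.

We write $(C,Q)=(C_j,Q_j)$ for an independent uniform index $j\in\{0,\dots,J\}$.

For fixed $x$ and $F^0$, these are linear conditions on polynomially many probabilities. Given the history through $Q_{j-1}$, each $e\in N[Q_{j-1}]$ lies in $Q_j$ with probability $Lx_e/K$. Induction on $j$ gives, for every item $e$,

$$\Pr[e\in Q_j]\le L^jx_e/\Omega,\qquad \Pr[e\in N[Q_j]]\le L^jK/\Omega.\tag{6}$$

Also $|Q|\le b$. Given $C$, any two distinct items of $C$ both lie in $Q$ with probability at most $(b/B)^2$.

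A **test** is a family $\mathcal B$ of nonempty clusters together with a number $h\ge1/k$. An offer law *passes* it if

$$\Pr[C\in\mathcal B]\le Bh/\Omega.\tag{7}$$

The test is *valid* for a witness $O$ if some set of at most $h$ items meets every member of $\mathcal B$ that is contained in $O$.

Call $P$ *profitable* for a set $A$ of items if

$$f(P\mid S\cup A)\ge(1-2\delta)w(P)\quad\text{and}\quad\Psi(P\mid S\cup A)\le w(P)/2.$$

We use two kinds of tests.

- The *rank test* $(i,Z)$ consists of the clusters that are dependent over $Z$ in $\mathcal M_i$, with $h=r_i(Z)$. If $r_i(Z)=0$, the family is empty, so (7) holds and no test is needed.
- The *barrier test* for $A$ consists of the clusters that have a subset of size at most $b$ which is not profitable for $A$. Here $h=4\omega(1/\delta+4\Gamma)$.

**Lemma 8.** For any witness $O$, all rank tests are valid. The barrier test for $A$ is valid if $\Psi(A\mid S)\le f(A\mid S)\le4\omega$.

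*Proof.* Deleting at most $r_i(Z)$ items makes $O$ independent over $Z$ in $\mathcal M_i$. This proves the first claim.

For the second, recall that weights are at least $1$. By (2), at most $4\omega/\delta$ items of $O$ have $v_{S\cup A}(o)<(1-2\delta)w_o$. By Lemma 2(b), at most $16\Gamma\omega$ have $p_{S\cup A}(o)>w_o/2$. Any set of at most $b$ of the other items of $O$ is profitable, by (2) and Lemma 2(a). ∎

### 5.2 Finding a Cheap Set

The rounding maintains a set $A$ of chosen items. Items outside $N[A]$ are *live*. It also maintains multipliers $u\in[0,1/\delta]^E$ that vanish on $N[A]$.

Put $z_e=u_ex_e/K$. Let $\bar w_{ee'}=(w_e+w_{e'})/2$ if $e'\in N[e]$, and $\bar w_{ee'}=0$ otherwise. Following [9], define

$$\Phi(u)=\sum_ew_ez_e(2-\delta u_e)-\sum_{e,e'}\bar w_{ee'}z_ez_{e'},$$

where the second sum is over ordered pairs. At $u=\mathbf 1$ that sum equals $\sum_ew_ez_e\,z(N[e])\le\sum_ew_ez_e$. Hence

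$$\Phi(\mathbf 1)\ge(1-\delta)^2\Omega/K\ge(1-4\delta)\omega.\tag{8}$$

We have $\partial\Phi/\partial u_e=2x_eR_e/K$, where $R_e=w_e(1-\delta u_e)-\sum_{e'}\bar w_{ee'}z_{e'}$. To *raise* $u$, visit each live item once and, if $R_e>0$, increase $u_e$ until $R_e=0$. This keeps $u\le1/\delta$, does not decrease $\Phi$, and does not increase any $R_{e'}$. Afterwards $z_eR_e\le0$ for all $e$.

For $U\subseteq E$, let

$$W(U)=\sum_{e\in U}w_ez_e,\qquad \operatorname{out}(U)=\sum_{e\in U,\ e'\notin U}\bar w_{ee'}z_ez_{e'}.$$

After raising, setting $u$ to zero on $U$ decreases $\Phi$ by

$$W(U)-\operatorname{out}(U)+\sum_{e\in U}z_eR_e\ \le\ W(U)-\operatorname{out}(U).\tag{9}$$

Let $\beta=(1+3\delta)/4$. A nonempty set $P$ of live items is **cheap** if $W(N[P])-\operatorname{out}(N[P])\le\beta w(P)$.

**Lemma 9.** If $\Phi(u)\ge\delta\omega$, then under any offer law $Q$ contains a cheap set with probability at least
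$$\gamma:=\frac{\delta^2}{2\rho(J+1)(3b)^J}.$$

*Proof.* For a nonempty set $P$ of live items, define

$$\sigma(P)=\frac{W(N[P])}{w(P)},\qquad\tau(P)=\frac{z(N[P])}{|P|},\qquad H(P)=\left(\frac{W(N[P])\,z(N[P])}{w(P)^2}\right)^{1/3}.$$

A singleton has $H^3\le\rho/\delta^2$. If $P$ is not cheap, then $\sigma(P)>\beta>1/4$, and so $H(P)^3>1/(16\rho)$.

Condition on the history through $Q_j$, where $j<J$. Let $P\subseteq Q_j$ be nonempty, live and not cheap. We claim that, with probability at least $1/(3b)$, the set $Q_{j+1}$ contains a nonempty live set $P'$ with $H(P')\le(1-\delta/3)H(P)$.

Let $U=N[P]$. Keep each $e\in Q_{j+1}\cap U$ with probability $\delta u_e$. Then each $e\in U$ is kept with overall probability $\delta Lz_e$, and all kept items are live. Split the kept items by weight into at most $q$ nonempty parts $P'$. Write $w_{P'}$ for the common weight of the items in a part. The formula

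$$\langle\varphi\rangle=\frac{\mathbb E\sum_{P'}w(P')\varphi(P')}{\delta L\,W(U)}$$

satisfies $\langle1\rangle=1$, so it is the expectation under a probability distribution on parts. Moreover, $\langle1/w_{P'}\rangle=z(U)/W(U)$.

Each part satisfies

$$w(P')\frac{\sigma(P')+\tau(P')}2=\sum_{e'\in N[P']}z_{e'}\frac{w_{e'}+w_{P'}}2\le\rho W(U)+\sum_{e\in P'}\sum_{e'\notin U}\bar w_{ee'}z_{e'}.$$

Sum over the parts and take expectations. Since $P$ is not cheap,

$$\Big\langle\frac{\sigma+\tau}2\Big\rangle\le\frac{q\rho}{\delta L}+\frac{\operatorname{out}(U)}{W(U)}\le\frac\delta4+1-\frac\beta{\sigma(P)}\le\delta\sigma(P)+\frac{\sigma(P)}{4\beta}\le(1-\delta)\sigma(P).$$

For a part, $H^3=\sigma\tau/w_{P'}$. Hölder's inequality and $\sqrt{\sigma\tau}\le(\sigma+\tau)/2$ therefore give

$$\langle H\rangle\le\langle\sqrt{\sigma\tau}\rangle^{2/3}\langle1/w_{P'}\rangle^{1/3}\le(1-\delta)^{2/3}H(P)\le(1-2\delta/3)H(P).$$

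By Markov's inequality, the parts with $H(P')\le(1-\delta/3)H(P)$ have probability at least $\delta/3$ under this distribution. Their expected total weight is thus at least $\delta^2LW(U)/3\ge\rho/3$, where we used $W(U)>1/4$. Their total weight never exceeds $\rho b$. This proves the claim.

Finally, $\delta\omega\le\Phi(u)\le2\rho\,x(E\setminus N[A])/(\delta K)$. Hence $Q_0$ is a live singleton with probability at least $\delta^2/(2\rho)$. Starting from this singleton, apply the claim until a cheap set appears. After $J$ successful applications we would have $H^3\le e^{-\delta J}\rho/\delta^2\le1/(16\rho)$, which forces the set to be cheap. The random index in Definition 7 accounts for the factor $1/(J+1)$. ∎

### 5.3 Controlling Matroid Dependencies

A set of live items can fail to extend $A$ in two ways. One of its items may be spanned by $A$, or several may form a circuit over $A$. The next two lemmas address these cases. Each concerns a single matroid with rank function $r$.

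**Lemma 10.** Let $x\ge0$ satisfy $x(T)\le r(T)$ for all $T$. Let $P_1,\dots,P_m$ have size at most $b$, and put $A_t=P_1\cup\dots\cup P_t$. For each $t$, let $G_t\supseteq A_{t-1}$ be a flat with $x(T\setminus G_t)\le2r(T\mid G_t)$ for all $T$. Set
$$X=\bigcup_t\big(\operatorname{span}(G_t\cup P_t)\setminus G_t\big).$$
If $P_t$ is dependent over $G_t$ for exactly $d$ indices $t$, then $x(\operatorname{span}(A_m)\setminus X)\le2b(b+1)d$.

*Proof.* Let $\theta=2(b+1)$, and let $d_t$ count the dependent indices up to $t$. We prove by induction that

$$x(T\setminus X)\le\theta\big(r(T\mid A_t)+bd_t\big)\qquad\text{for all }T.$$

The case $t=0$ is immediate. If $P_t$ is dependent over $G_t$, the induction step follows from $r(T\mid A_{t-1})\le r(T\mid A_t)+b$.

Otherwise, put $T_0=T\cap G_t$ and $y=r(T\mid G_t\cup P_t)$. The set $P_t$ is independent over $A_{t-1}\cup T_0\subseteq G_t$, so $r(T_0\mid A_t)=r(T_0\mid A_{t-1})$. Therefore

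$$r(T\mid A_t)=r(T_0\mid A_t)+r(T\mid A_t\cup T_0)\ge r(T_0\mid A_{t-1})+y.$$

If $y=0$, then $T\setminus G_t\subseteq X$. If $y\ge1$, then $x(T\setminus G_t)\le2(y+b)\le\theta y$. In both cases $x(T\setminus X)\le x(T_0\setminus X)+\theta y$. The induction hypothesis for $T_0$ completes the step.

The lemma follows by taking $t=m$ and $T=\operatorname{span}(A_m)$. ∎

**Lemma 11.** Let $\mathcal D$ be a family of disjoint sets of size at most $B$ whose union is independent. There is a set function $\Theta$ with $\Theta(\varnothing)=0$ such that the following hold for every set $A$.

(a) At most $\Theta(A)$ members $D\in\mathcal D$ have $\operatorname{nul}(D\mid A)>b+1$.

(b) One can compute in polynomial time a set $Z$ with $r(Z)\le(B+1)|A|$ and the following property. If $|P|\le b$, then $\Theta(A\cup P)\le\Theta(A)+b$. If in addition $P$ is independent over $Z$, then $\Theta(A\cup P)\le\Theta(A)$.

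*Proof.* For $\mathcal U\subseteq\mathcal D$, let $n_A(\mathcal U)=\operatorname{nul}(\bigcup\mathcal U\mid A)$. This function is supermodular in $\mathcal U$, vanishes on the empty family, and is at most $|A|$. Define

$$\Theta(A)=\max_{\mathcal U\subseteq\mathcal D}\big(n_A(\mathcal U)-(b+1)|\mathcal U|\big).$$

Part (a) follows from the superadditivity of $n_A$.

For (b), find a maximizer $\mathcal V$ of $n_A(\mathcal V)-|\mathcal V|$ by submodular minimization. Then $|\mathcal V|\le|A|$, so $Z=A\cup\bigcup\mathcal V$ has the required rank. For every $\mathcal U$,

$$n_{A\cup P}(\mathcal U)-n_A(\mathcal U)=r(P\mid A)-r\big(P\mid A\cup\textstyle\bigcup\mathcal U\big)\le b.$$

This gives the first bound. The difference is zero if $\mathcal U\subseteq\mathcal V$ and $P$ is independent over $Z$.

It remains to consider $\mathcal U\not\subseteq\mathcal V$. Supermodularity and the choice of $\mathcal V$ give
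$$n_A(\mathcal U)-n_A(\mathcal U\cap\mathcal V)\le n_A(\mathcal U\cup\mathcal V)-n_A(\mathcal V)\le|\mathcal U\setminus\mathcal V|.$$
Hence $n_{A\cup P}(\mathcal U)-(b+1)|\mathcal U|\le\Theta(A)+b-b|\mathcal U\setminus\mathcal V|\le\Theta(A)$. ∎

To apply Lemma 11, we cover the distribution of $C$ by suitable families. Call a family of clusters *$i$-free* if their intersections with $E_i$ are nonempty, pairwise disjoint, and have a union that is independent in $\mathcal M_i$. For a cluster $D$, put $\nu(D)=(\Omega/B)\Pr[C=D]$.

**Lemma 12.** Given an offer law, one can find in polynomial time either a failed rank test or weights $\lambda_{i,\mathcal D}\ge0$ on polynomially many $i$-free families with these properties.

(a) For each $i$, $\sum_{\mathcal D}\lambda_{i,\mathcal D}\le B\lceil2\ln k\rceil$.

(b) The remainders $\nu(D)-\sum_{\mathcal D\ni D}\lambda_{i,\mathcal D}$, over all pairs $(i,D)$ with $D\cap E_i\ne\varnothing$, are non-negative and sum to at most $\omega$.

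*Proof.* Fix $i$, start with zero weights, and let $R$ denote the current total remainder for $i$. Choose a maximal $i$-free family $\mathcal D$ among the clusters with positive remainder. Each such cluster is dependent over $Z=\bigcup\mathcal D$ in $\mathcal M_i$. So either the rank test $(i,Z)$ fails, or $R\le r_i(Z)\le B|\mathcal D|$.

In the latter case, give $\mathcal D$ the largest weight $\lambda$ allowed by (a) and by non-negativity of the remainders. This multiplies $R$ by at most $1-\lambda/B\le e^{-\lambda/B}$. Repeat until $R=0$ or (a) is tight. Every iteration but the last exhausts a cluster.

In the end, each total remainder is at most $k^{-2}$ times its initial value. A cluster meets at most $kB$ of the sets $E_i$, so the initial values sum to at most $k\Omega$. This gives (b). ∎

### 5.4 The Rounding Algorithm

The rounding enlarges a background $F$ as it runs, while $N[\cdot]$ always refers to $F^0$. Let $Z_{i,\mathcal D}$ be the set from Lemma 11(b) for $\mathcal M_i$, $\mathcal D$ and the current $A$. Let $\mathbf 1_i(P,Z)$ indicate that $P$ is dependent over $Z$ in $\mathcal M_i$. Define

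$$\operatorname{extra}(P)=\sum_ix\big(Y_i(P)\setminus N[P]\big),$$
$$\operatorname{dep}(P)=\sum_i\mathbf 1_i(P,F_i)+\sum_{i,\mathcal D}\lambda_{i,\mathcal D}\,\mathbf 1_i(P,Z_{i,\mathcal D}).$$

The first quantity measures the mass that $P$ spans beyond its neighbors. The second collects the error terms of Lemmas 10 and 11.

> **Algorithm 3: Round**
>
> **Input:** $x$, $F^0$ and an offer law. Whenever a checked test fails, return that test.
>
> Compute $\lambda$ by Lemma 12. Set $A=\varnothing$, $F=F^0$ and $u=\mathbf 1$. Repeat:
>
> 1. Raise $u$. Check the barrier test for $A$ and all rank tests $(i,A)$, $(i,F_i)$ and $(i,Z_{i,\mathcal D})$.
> 2. Find by enumeration a cheap, profitable set $P$ of at most $b$ items such that $A\cup P$ is independent, $\operatorname{dep}(P)\le\sqrt k$ and $\operatorname{extra}(P)\le k/\sqrt B$.
> 3. Add $P$ to $A$ and set $u$ to zero on $N[P]$. If $f(A\mid S)\ge4(1-10\delta)\omega$, return $A$.
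> 4. Replace each $F_i$ by the largest minimizer of $(1+\delta)r_i(T)-x(T)$ over $F_i\cup(P\cap E_i)\subseteq T\subseteq E_i$. If $\Pi(F)\ge\Pi(F^0)+k\Omega/B$, return $F$.

**Lemma 13.** Suppose $\Delta(F^0)\le16B\Omega$. Then the set sought in line 2 always exists. In polynomial time, Round returns one of the following:

- a set $A$ as in Proposition 3;
- a failed test that is valid for every witness;
- a background $F$ with $\Pi(F)\ge\Pi(F^0)+k\Omega/B$ and $\Delta(F)\le\Delta(F^0)+8\Omega$.

*Proof.* Every chosen set is profitable and preserves independence, so it is a step. Also $f(A\mid S)\ge(1-2\delta)w(A)\ge|A|/2$. Until the target in line 3 is reached,

$$|A|\le w(A)\le4(1-8\delta)\omega.$$

In particular, at most $4\omega$ sets have been chosen, and $\sum_i|A\cap E_i|\le4\Omega$. Lemma 8 applies to every test that is checked. By (8) and (9),

$$\Phi(u)\ge(1-4\delta)\omega-\beta w(A)\ge\delta\omega.$$

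The minimizers in line 4 are flats, and their minimality gives (5). They contain $A\cap E_i$. The update increases $\Delta$ by at most $2k|P|$. Hence $\Delta(F)\le\Delta(F^0)+8\Omega$, and

$$\sum_ir_i(F_i)=O(B\Omega).\tag{10}$$

Now suppose all tests in line 1 pass, and draw $(C,Q)$. By Lemma 9, $Q$ contains a cheap set with probability at least $\gamma$, and $\gamma$ does not depend on $B$. We show that, except with probability $O(B^{-1/2})$, *every* live $P\subseteq Q$ satisfies the other four conditions of line 2. For large $B$, this proves that the required set exists. We use (3) throughout.

*Profitability.* By the barrier test, some subset of $Q$ is not profitable with probability $O(B\Gamma/k)=O(1/B)$.

*The bound on $\operatorname{dep}$.* This function is monotone, so it suffices to bound $\operatorname{dep}(C)$. The rank tests, (10), and Lemmas 11(b) and 12(a) give

$$\mathbb E\operatorname{dep}(C)\le\frac B\Omega\Big(O(B\Omega)+B\lceil2\ln k\rceil(B+1)\cdot4\Omega\Big)=O(B^3\log k).$$

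By Markov's inequality, $\operatorname{dep}(C)>\sqrt k$ with probability $O(1/B)$.

*The bound on $\operatorname{extra}$.* By the rank tests and (10), the expected number of indices $i$ for which $C$ is dependent over $F_i$ is $O(B^2)$. Each contributes at most $2b$ to $\operatorname{extra}(P)$.

For any other index $i$, each $e'\in Y_i(C)$ has a unique minimal subset of $C$ that spans it over $F_i$. This subset is nonempty, and it lies in $P$ if $e'\in Y_i(P)$. If it has at least two items, it lies in $Q$ with conditional probability at most $(b/B)^2$. Since $\sum_ix(Y_i(C))\le2kB$, such items $e'$ contribute $O(k/B)$ in expectation.

If the subset is a singleton $\{e\}\subseteq P$ and $e'\notin N[P]$, then $e'\in Y_i(e)\setminus Y_i^0(e)$. Note that $Y^0_i(e)\subseteq Y_i(e)$ unless $e\in F_i$. Since line 4 has not returned,

$$\sum_i\sum_ex_e\,x\big(Y_i(e)\setminus Y_i^0(e)\big)\le\Pi(F)-\Pi(F^0)+2\sum_ix(F_i)=O(k\Omega/B).$$

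By (6), these items also contribute $O(k/B)$ in expectation. Thus $\mathbb E\max_{P\subseteq Q}\operatorname{extra}(P)=O(k/B)$. The threshold $k/\sqrt B$ is exceeded with probability $O(B^{-1/2})$.

*Independence: spanned items.* Apply Lemma 10 in each $\mathcal M_i$ to the sets chosen so far, taking for $G_t$ the flat $F_i$ at the time of the $t$-th choice. The live items in the resulting sets $X$ were counted by $\operatorname{extra}$. The dependent indices were counted by $\operatorname{dep}$. Hence the live items spanned by $A$ in some matroid have total $x$-mass at most

$$4\omega\big(k/\sqrt B+2b(b+1)\sqrt k\big)=O(\Omega/\sqrt B).$$

By (6), $Q$ contains such an item with probability $O(B^{-1/2})$.

*Independence: larger circuits.* Let $\Theta_{i,\mathcal D}$ be the functions from Lemma 11. The bound on $\operatorname{dep}$ for the earlier choices gives $\sum_{i,\mathcal D}\lambda_{i,\mathcal D}\Theta_{i,\mathcal D}(A)\le4\omega b\sqrt k$. By Lemmas 11(a) and 12(b),

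$$\sum_i\Pr[\operatorname{nul}_i(C\mid A)>b+1]\le\frac B\Omega\big(4\omega b\sqrt k+\omega\big)=O(1/B).$$

Now suppose $1\le\operatorname{nul}_i(C\mid A)\le b+1$. Consider the circuits of $\mathcal M_i/A$ that lie in $C$ and have size at most $b$. Adding a circuit to a set that does not contain it raises the nullity. Their union therefore has at most $b(b+1)$ items. Given $C$, the probability that $Q$ contains two of these items is $O(B^{-2})$.

By the rank tests $(i,A)$, the expected number of indices with $\operatorname{nul}_i(C\mid A)\ge1$ is at most $4B$. Altogether, $Q$ contains a circuit of size at least two of some $\mathcal M_i/A$ with probability $O(1/B)$. Outside this event and the event for spanned items, $A\cup P$ is independent for every live $P\subseteq Q$.

This proves existence. There are at most $|E|$ iterations. Each uses enumeration of bounded-size sets, submodular minimization, and explicit sums over the offer law. Each update of $u$ is affine, with coefficients determined by $x$, $w$, $K$ and $\delta$, so encoding lengths remain polynomial. ∎

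### 5.5 Finding the Vector and the Offer Law

For a witness $O$, let $x^*=(\Omega/w(O))\mathbf 1_O$, and define

$$\mathcal T=(1-\delta)x^*+\delta\,\{x'\ge0:\ x'(E)\le1/k\}.$$

Every point of this convex set satisfies (4). Its volume is at least $(\delta/(k|E|))^{|E|}$.

**Lemma 14.** Suppose we are given a list of tests such that no offer law for $x$ and $F^0$ passes all of them. Then one can find in polynomial time a linear inequality violated by $x$. If the tests are valid for a witness, this inequality holds on $\mathcal T$.

*Proof.* Linear programming duality gives a convex combination $(\chi,h)$ of the pairs (indicator of $\mathcal B$, number $h$) of the tests such that every offer law has

$$\mathbb E\chi(C)>Bh/\Omega.$$

If no offer law exists at all, take $\chi=0$ and $h=1$. In either case $0\le\chi\le1$, $\chi(\varnothing)=0$ and $h\ge1/k$.

We try to build an offer law one level at a time, with $\mathbb E\chi(C_j)\le Bh/\Omega$ at every level. Level $0$ succeeds if $x$ belongs to
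$$\mathcal P_0=\Big\{x'\ge0:\sum_ex'_e\chi(\{e\})\le h\Big\}.$$

Suppose the levels before $j\ge1$ have been built, and let $\pi$ be the distribution of $N[Q_{j-1}]$. Let $\mathcal P_j$ consist of the vectors $x'\ge0$ for which the following system is solvable. It has a variable $y_{U,D}\ge0$ for each $U$ in the support of $\pi$ and each nonempty cluster $D\subseteq U$:

$$\sum_{D\ni e}y_{U,D}=x'_e\quad(\text{all }U\text{ and }e\in U),\qquad \sum_Dy_{U,D}\le1+\frac{x'(U)}B\quad(\text{all }U),$$
$$\eta_j\sum_{U,D}\pi(U)\,y_{U,D}\,\chi(D)\le\frac{Bh}\Omega.$$

If $x\in\mathcal P_j$, then $\eta_j\sum_Dy_{U,D}\le\eta_j(1+Kb_{j-1}/B)\le1$. Given $U$, we can therefore choose $C_j=D$ with probability $\eta_jy_{U,D}$, and $C_j=\varnothing$ otherwise. This builds level $j$.

By the choice of $\chi$, not all levels can succeed. So $x\notin\mathcal P_j$ for some $j$, and linear programming gives an inequality separating $x$ from $\mathcal P_j$. It remains to show that $\mathcal P_j$ contains $x^*$ and every $x'\ge0$ with $x'(E)\le1/k$. For $j=0$, this follows from validity and from $h\ge1/k$.

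For $j\ge1$, by (6), any solution of the equality constraints satisfies

$$\eta_j\sum_U\pi(U)\sum_{D\ni e}y_{U,D}\le\eta_j\frac{L^{j-1}K}\Omega\,x'_e\le\frac B\Omega\,x'_e\qquad\text{for all }e.\tag{11}$$

For $x^*$, partition each $O\cap U$ into $\lceil|O\cap U|/B\rceil$ clusters. Give each the value $\Omega/w(O)\le1$. The first two groups of constraints then hold. For each test, sum (11) over the set of items provided by its validity. The convex combination of these inequalities gives the last constraint.

For $x'(E)\le1/k$, use singleton clusters and sum (11) over all items. ∎

**Proof of Proposition 3.** We use the round-or-cut method [4]. Run (E1) on the vectors $x$. If a query violates (4), return a violated inequality, found by submodular minimization in the case of a rank constraint. Otherwise, start with the empty background $F^0$ and run (E2) on the offer laws for $x$ and $F^0$.

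For an inner query that is not an offer law, return a violated defining constraint. For an offer law, call Round. If Round returns a failed test, return its inequality (7). The encoding length of this inequality has a polynomial bound independent of the inner query. The inner search ends in one of three ways.

1. Round returns a set $A$. We output its sequence of steps.
2. Round returns a background. We make it the new $F^0$ and restart the inner search. Since $0\le\Pi\le2k\Omega$, this happens at most $2B$ times for a given $x$. Hence $\Delta(F^0)\le16B\Omega$ always holds, as Lemma 13 requires.
3. No offer law passes all the collected tests. Then Lemma 14 supplies an inequality for the outer search.

If a witness exists, all inequalities given to the outer search hold on $\mathcal T$. By (E1), the first case then occurs within polynomially many queries. If it has not occurred by that time, we report failure. ∎

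## 6 Conclusion

For a $k$-matchoid and $O(k)$ knapsacks, the approximation threshold of monotone submodular maximization has leading term $k/4$. A deterministic algorithm attains it in time polynomial in both $k$ and $\ell$, and small costs permit exponentially many knapsacks. It remains open to determine the best ratios for small $k$, and to reach the constant $1/4$ with a running time comparable to that of [2].
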